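\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\CLV}{\mathrm{CLV}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\BLL}{\mathrm{BLL}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Regret Analysis for Contextual Bandits\\ with Budgeted Information Reveal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile health application can refresh its recommendations only when the patient engages with it, and prompts to engage are scarce. Gan, Keyvanshokooh, Liu and Murphy (2024) schedule these prompts with a primal-dual rule and choose treatments with a linear bandit algorithm. Their main theorem bounds the regret by combining a competitive analysis with a bandit analysis. We give a short proof that needs no competitive analysis: it compares both the benchmark and the algorithm with a policy that never prompts, and sums a one-step inequality. Under the growth conditions of the original theorem, we obtain its bound, with the same constants, for all sufficiently large horizons. We also obtain a bound for every horizon, with one term removed and one coefficient changed. A two-dimensional example shows that this change is necessary.
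\end{abstract}

\section{INTRODUCTION}

Personalized digital treatment depends on small acts by the patient, such as opening an application so that it can fetch a current recommendation. Clinic staff can prompt these acts, but only a few times. \citet{gan} model the situation with two agents. A \textbf{revealer} sees all the data and may pass it on at most $B$ times in expectation over $T$ steps. A \textbf{recommender} chooses a treatment at every step from whatever it has received. In their algorithm, the revealer follows an online primal-dual rule and the recommender uses upper confidence bounds (UCB).

Their regret proof passes through an auxiliary run with known rewards, a modified linear program and its dual, an induction on a dual variable, and a competitive ratio. We ask: \emph{which properties of the revealer does the regret bound need?} It needs only that the revealer obeys its two constraints, and this can be read off the algorithm.

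\paragraph{Our Contributions}
We prove the main theorem of \citet{gan} by 1) placing the policy that never reveals between the benchmark and the algorithm, and 2) charging each step to one of three accounts: the confidence width of the action played, the budget, or the tolerance $\beta_t$ of the revealer's learning constraint. None of the machinery listed above is used. We keep two standard least-squares facts from the original proof, and reprove them in Appendix~\ref{app:standard}.

The original statement needs a qualification. It comes with growth conditions that give $B=\mathcal O(\sqrt T)$ and $\sum_t\beta_t=\mathcal O(\sqrt T)$. Under these conditions we prove its inequality for all large $T$ (Theorem~\ref{thm:main}(a)). Read as an unconditional finite-horizon inequality, it is false (Section~\ref{sec:examples}). It becomes true, even without its competitive-ratio term, when the coefficient $W$ of $\sum_t\beta_t$ is replaced by an explicit instance constant $\kappa$. The coefficient $W$ can be kept in several cases, including that of two treatments.

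\paragraph{Related Work}
Three lines of research bear on our argument: (i) online allocation combined with learning, (ii) optimism in linear bandits, and (iii) bandits with hidden contexts.

In (i), the closest work is \citet{gan}, from which we take the model, the algorithms and the target bound. We know of no other proof of that bound. Their revealer builds on \citet{buchbinder}, and they refer to \citet{cheung} for the auxiliary problem. We bypass their competitive ratio and do not reprove it.

From (ii) we take the method of bounding each loss by a confidence width and summing the widths with a determinant \citep{dani,abbasi}. Intersecting a confidence set with a norm ball, and paying additively for a nearly optimistic action, are also standard devices. \citet{zhang} show that approximately optimistic play can have linear regret, a phenomenon related to our examples.

In (iii), \citet{kirschner} run UCB on context-averaged features, compete with the best action that ignores the realized context, and control the remaining fluctuation by the Azuma--Hoeffding inequality. Our intermediate policy is their benchmark. Our observation is that it can replace the auxiliary problem of (i).

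\section{PROBLEM FORMULATION}

We recall the model of \citet{gan} and then give our decomposition of the regret.

\paragraph{Linear Contextual Bandit}
The context set $\mathcal S$ and the action set $\mathcal A$ are finite. A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and a context distribution $\mathbf p^*$ are known, and $\bar\phi(a)=\sum_s\mathbf p^*_s\phi(s,a)$. At time $t$, context $S_t$ arrives and action $A_t$ is played. With $x_t=\phi(S_t,A_t)$, the reward is $X_t=\langle x_t,\theta_*\rangle+\eta_t$, where $\theta_*$ is unknown. Given everything up to and including $A_t$, the noise $\eta_t$ is mean-zero and $1$-sub-Gaussian. We allow any context sequence, which covers an i.i.d.\ sample presented in adversarial order.

\begin{assumption}\label{as:bounded}
$\|\theta_*\|_2\le W$, $\max_{s,a}\|\phi(s,a)\|_2\le L$, and $r:=\max_{s,a}|\langle\phi(s,a),\theta_*\rangle|\le1$.
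\end{assumption}

\citet{gan} write the last condition without absolute values, although their truncation of the one-step regret uses both sides. Appendix~\ref{app:readings} treats the one-sided version.

\paragraph{Recommender and Revealer}
Having seen the past and $S_t$, the revealer selects $o_t\in[0,1]$ and draws $O_t\sim\mathrm{Bernoulli}(o_t)$ with fresh randomness. If $O_t=1$, the recommender receives the whole history and $S_t$ before acting. Otherwise it receives nothing new. As in \citet{gan}, a step without a reveal is valued at the context-averaged reward:
\[
Y_t=O_t\langle x_t,\theta_*\rangle+(1-O_t)\langle\bar\phi(A_t),\theta_*\rangle,
\qquad V^{\ALG}=\sum_{t=1}^TY_t .
\]
The best values with and without the context, and their largest difference, are
\[
u^*_s=\max_a\langle\phi(s,a),\theta_*\rangle,\qquad
v^*=\max_a\langle\bar\phi(a),\theta_*\rangle,\qquad
\pi_{\max}=\max_s|u^*_s-v^*|.
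\]

\paragraph{Framework Overview and Regret Decomposition}
Regret is measured against the clairvoyant value $V^{\CLV}$ defined in Section~\ref{sec:reveal}. A policy that knows $\theta_*$ and never reveals earns $Tv^*$, and we split the regret at this number:
\[
\Reg_T=V^{\CLV}-V^{\ALG}
=\underbrace{V^{\CLV}-Tv^*}_{\text{information reveal loss }G^{\CLV}}
+\underbrace{Tv^*-V^{\ALG}}_{\text{bandit learning loss }\BLL_T}.
\]
We borrow the names of the two losses from \citet{gan}, who split at the value of their auxiliary run.

\section{BOUNDING INFORMATION REVEAL LOSS}\label{sec:reveal}

We first bound $G^{\CLV}$, and then record what we need from the online revealer.

\paragraph{Clairvoyant Problem}
The clairvoyant knows $\theta_*$ and all the contexts. Averaged over its own coins, it earns $V^{\CLV}=Tv^*+G^{\CLV}$, where
\[
G^{\CLV}=\max\Big\{\sum_{t=1}^To_t(u^*_{S_t}-v^*):\ o\in[0,1]^T,\ \sum_{t=1}^To_t\le B\Big\}.
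\]
The point $o=0$ is feasible and every coefficient is at most $\pi_{\max}$. This proves the following.

\begin{prop}\label{prop:reveal}
For every context sequence, $0\le G^{\CLV}\le B\pi_{\max}$.
\end{prop}

\paragraph{Online Revealer}
At each step the learner of Section~\ref{sec:bandit} hands the revealer two numbers. The first, $g_t$, estimates the gain from revealing. The second, $D_t\ge0$, measures the disagreement between the two agents. Algorithm~\ref{alg:reveal} is Algorithm~1 of \citet{gan} with its bookkeeping variables eliminated.

\begin{algorithm}[ht]
\caption{Revealer of \citet{gan}}\label{alg:reveal}
\begin{algorithmic}[1]
\State \textbf{Input:} budget $B$ and initial tolerances $\beta^0_t\ge0$. Set $y=0$ and $c=(1+1/B)^B$.
\For{$t=1,\dots,T$}
\State Receive $g_t,D_t$. Let $b_t=B-\sum_{i<t}o_i$ and $q_t=\max(0,1-\beta^0_t/D_t)$, with $q_t=0$ if $D_t=0$.
\If{$y<\min(1,g_t)$}
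\State $o_t=\min(g_t+q_t,b_t,1)$ and $\beta_t=D_t(1-\min(q_t,b_t))$.
\State $y\gets y(1+o_t/B)+o_t/((c-1)B)$.
\Else
\State $o_t=0$ and $\beta_t=D_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout, $\beta_t$ is the tolerance \emph{after} the algorithm has adjusted it, as the original proof also requires. Appendix~\ref{app:feasible} checks the restatement and the next lemma.

\begin{lem}\label{lem:feasible}
For any inputs, Algorithm~\ref{alg:reveal} returns $o_t\in[0,1]$ satisfying the budget and learning constraints
\begin{equation}\label{eq:constraints}
\sum_{t=1}^To_t\le B,\qquad (1-o_t)D_t\le\beta_t\quad(t\le T).
\end{equation}
\end{lem}

Our upper bounds hold for every online revealer that satisfies \eqref{eq:constraints}.

\section{BOUNDING BANDIT LEARNING LOSS}\label{sec:bandit}

Fix $\delta\in(0,1/2)$ and define
\begin{gather*}
V_t=W^{-2}I+\sum_{i<t}x_ix_i^\top,\qquad
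\bar\theta_t=V_t^{-1}\sum_{i<t}x_iX_i,\qquad
\|x\|_t=\sqrt{x^\top V_t^{-1}x},\\
\Lambda=d\log\Big(\frac{d+TW^2L^2}{d}\Big),\qquad
\gamma=1+\sqrt{2\log(1/\delta)+\Lambda}.
\end{gather*}
The subscript $2$ always denotes the Euclidean norm. The revealer's confidence set is
\[
\tilde C_t=\{\theta:(\theta-\bar\theta_t)^\top V_t(\theta-\bar\theta_t)\le\gamma_t^2\},
\qquad 1+\sqrt{2\log(1/\delta)+\log\det(W^2V_t)}\le\gamma_t\le\gamma .
\]
Both extreme radii appear in \citet{gan}, so we allow the whole range. Write $U_t(x)=\max_{\theta\in\tilde C_t}\langle x,\theta\rangle$. The recommender's set $\hat C_t$ is the one it received at the last reveal before $t$, or $\tilde C_1$ if there has been none.

\begin{algorithm}[ht]
\caption{Learning and optimization algorithm of \citet{gan}}\label{alg:learn}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State $\tilde A_t=\argmax_aU_t(\bar\phi(a))$ and $\hat A_t=\argmax_a\max_{\theta\in\hat C_t}\langle\bar\phi(a),\theta\rangle$.
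\State $g_t=\max_aU_t(\phi(S_t,a))-U_t(\bar\phi(\tilde A_t))$ and $D_t=\|\bar\phi(\tilde A_t)-\bar\phi(\hat A_t)\|_2$.
\State Obtain $o_t$ from Algorithm~\ref{alg:reveal} and draw $O_t$.
\State If $O_t=1$, play $A_t=\argmax_aU_t(\phi(S_t,a))$. Otherwise play $A_t=\hat A_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed order on $\mathcal A$. Among actions with the same averaged feature, only the first can then be $\tilde A_t$ or $\hat A_t$, so $\tilde A_t\ne\hat A_t$ implies $D_t>0$. We retain Assumption~2 of \citet{gan}.

\begin{assumption}\label{as:cmax}
There is a constant $c_{\max}$ with $\|\bar\phi(\tilde A_t)\|_t\le c_{\max}\|\phi(S_t,\tilde A_t)\|_t$ for all $t\le T$.
\end{assumption}

We also consider a \emph{clipped variant}, which makes two changes. Each confidence set is intersected with the ball $\{\|\theta\|_2\le W\}$, the ball itself being used if the intersection is empty. And Assumption~\ref{as:cmax} is imposed on $\hat A_t$ in place of $\tilde A_t$.

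\paragraph{Regret}
Let $\bar c=\max(c_{\max},1)$, $H=\sqrt{T\Lambda/2}$, and
\[
\Gamma_T=\bar c\,\sqrt{8Td\gamma^2\log\Big(\frac{d+TW^2L^2}{d}\Big)}=4\bar c\gamma H .
\]
Theorem~1 of \citet{gan} takes $B=\mathcal O(\sqrt T)$ and $\beta_t=\mathcal O(1/(\sqrt t\log B))$, and asserts that, with probability $1-2\delta$,
\begin{equation}\label{eq:original}
\Reg_T\le\Gamma_T+W\sum_{t=1}^T\beta_t+2B\pi_{\max}+(1-\alpha)\,G^{\CLV}.
\end{equation}
The constant $\alpha$ comes from their competitive ratio; see Remark~\ref{rem:reading}.

We price a unit of disagreement at
\[
\kappa=\max\Big\{\frac{v^*-\langle\bar\phi(a),\theta_*\rangle}{\|\bar\phi(a)-\bar\phi(a')\|_2}:\ \bar\phi(a)\ne\bar\phi(a')\Big\},
\]
with $\kappa=0$ if there is no such pair. This number is finite and does not depend on $T$. The analysis rests on the following one-step inequality, proved in Appendix~\ref{app:step}.

\begin{lem}\label{lem:step}
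Under Assumption~\ref{as:cmax}, if $\theta_*\in\tilde C_t$, then
\[
v^*-Y_t\le2\bar c\gamma\|x_t\|_t+O_t\pi_{\max}+(1-O_t)\kappa D_t .
\]
In the clipped variant, $\kappa$ may be replaced by $W$.
\end{lem}

The first term involves only the feature that was played, so it can be summed in the usual way. The other two are summed by the two constraints in \eqref{eq:constraints}. Appendix~\ref{app:sum} does this and obtains the next bound.

\begin{prop}\label{prop:learning}
Under Assumptions~\ref{as:bounded} and~\ref{as:cmax}, with probability at least $1-2\delta$,
\[
\BLL_T\le\Gamma_T-H+\kappa\sum_{t=1}^T\beta_t+B\pi_{\max}.
\]
\end{prop}

Adding Proposition~\ref{prop:reveal} gives the main theorem (Appendix~\ref{app:main}).

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:cmax}, for every $T$ and $B$, Algorithm~\ref{alg:learn} satisfies
\begin{equation}\label{eq:main}
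\Reg_T\le\Gamma_T-H+\kappa\sum_{t=1}^T\beta_t+2B\pi_{\max}
\end{equation}
with probability at least $1-2\delta$. On this event, \eqref{eq:original} holds, with or without its last term, in each of the following cases.
\begin{enumerate}
\item[(a)] \textbf{The original growth conditions.} $B\le C\sqrt T$, $\sum_t\beta_t\le C\sqrt T$, $\alpha\ge0$, and $T$ is large enough that $\Lambda\ge2C^2(\kappa+\alpha\pi_{\max})^2$.
\item[(b)] \textbf{Any horizon, budget and tolerances.} $\kappa\le W$ and $\alpha\le1$.
\end{enumerate}
The condition $\kappa\le W$ holds if $|\mathcal A|=2$. It also holds if the bound $W$ is chosen at least $2/\Delta$, where $\Delta$ is the least distance between distinct averaged features. In the clipped variant, $\kappa$ may be replaced by $W$ in \eqref{eq:main}, so the conclusion of (b) holds on every instance.
\end{thm}

\begin{remark}[Reading the original statement]\label{rem:reading}
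The printed value of $\alpha$ is $(1+\frac1{c-1})/\pi_{\min}$, where $\pi_{\min}$ is the smallest positive gap $u^*_s-v^*$. This is the reciprocal of the competitive ratio $\pi_{\min}(1-1/c)$, which appears to be the intended value and is at most $1$ under their normalization. Part (a) covers both. The last term is printed with $\mathbb E[V^{\CLV}]$. We read this as $G^{\CLV}$, since that is the objective of their linear program and they describe the term as $\mathcal O(B)$. For $\alpha\le1$ and $v^*\ge0$, using the total value instead only weakens \eqref{eq:original}. Finally, the original attaches a probability to an expected regret. Appendix~\ref{app:readings} shows that \eqref{eq:main} also holds in expectation when $\delta\le1/(2\sqrt T)$.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

The original proof \citep[Appendix~E.2]{gan} sums the widths $\|\phi(S_t,\tilde A_t)\|_t$ by the elliptical potential lemma. On a step with no reveal and $\tilde A_t\ne\hat A_t$, however, $\tilde A_t$ is not played, and its width need not shrink. Lemma~\ref{lem:step} avoids this step. The next result, proved in Appendix~\ref{app:examples}, shows that no argument can give \eqref{eq:original} unconditionally.

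\begin{prop}\label{prop:examples}
Fix $\delta\in(0,1/2)$, $\alpha\in\mathbb R$, and any initial tolerances. In each setting below there are noiseless instances, with $d=2$, four actions, $W=1$ and $B=9$, that satisfy Assumption~\ref{as:bounded} and have $\Reg_T\ge T/2$, while the right side of \eqref{eq:original} is at most $0.42\,T+o(T)$.
\begin{enumerate}
\item[(I)] The sets are not clipped, and the inequality of Assumption~\ref{as:cmax} holds for every action with $c_{\max}=1$.
\item[(II)] The sets are clipped, and Assumption~\ref{as:cmax} holds as stated, for $\tilde A_t$.
\end{enumerate}
In both, $\kappa\sum_t\beta_t\le T/2$.
\end{prop}

Thus $\kappa$ in \eqref{eq:main} cannot be reduced by any constant factor, and neither change in the clipped variant suffices alone. The examples also show that $\sum_t\beta_t=\mathcal O(\sqrt T)$ is a hypothesis on the run. It cannot be enforced by the choice of initial tolerances.

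\paragraph{Conclusion and Future Work}
The regret bound for budgeted information reveal follows from optimism and from the feasibility of the revealer's decisions. It therefore does not measure how well the reveals are timed. A bound that separates good timing from poor timing would have to improve on the term $2B\pi_{\max}$. It would also be useful to identify instances on which the adjusted tolerances provably stay small.

\appendix
\section*{Appendix}

\section{Proof of the Regret Bound}

We use three standard facts. The first two are from \citet{abbasi} and are proved in Appendix~\ref{app:standard}. The third is the Azuma--Hoeffding inequality \citep[Lemma~A.7]{cbl}.
\begin{enumerate}
\item[(F1)] $\sum_{t\le T}\log(1+\|x_t\|_t^2)\le\Lambda$.
\item[(F2)] The event $\mathcal E=\{\theta_*\in\tilde C_t\text{ for all }t\le T\}$ has probability at least $1-\delta$.
\item[(F3)] Let $(\mathcal F_t)$ be a filtration and let $Z_t\in[0,b]$ be $\mathcal F_{t+1}$-measurable. With probability at least $1-\delta$, $\sum_{t\le T}(Z_t-\mathbb E[Z_t\mid\mathcal F_t])\le b\sqrt{T\log(1/\delta)/2}$.
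\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:feasible}}\label{app:feasible}

By induction, $y\ge0$ and $0\le o_t\le\min(b_t,1)$, which gives the budget constraint. In the first branch, $g_t>0$ and $q_t\le1$, so $o_t\ge\min(q_t,b_t)$ and $(1-o_t)D_t\le\beta_t$. In the second branch this holds with equality. \qed

To compare with the original listing, note that its first block leaves the variable $e_t$ positive only when $g_t>y$. Its test ``$y<1$ and $g_t-y+D_te_t>0$'' is therefore equivalent to ours. When the test succeeds, $D_te_t=q_t$, and the final tolerance is $\max\{\min(\beta^0_t,D_t),D_t(1-b_t)\}=D_t(1-\min(q_t,b_t))$.

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Since $\theta_*\in\tilde C_t$ and $\gamma_t\le\gamma$, the Cauchy--Schwarz inequality gives, for every $x$,
\[
\langle x,\theta_*\rangle\le U_t(x)\le\langle x,\theta_*\rangle+2\gamma\|x\|_t .
\]

\emph{Case 1: $O_t=1$.} The action played maximizes $U_t(\phi(S_t,\cdot))$, so
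\[
v^*-\pi_{\max}\le u^*_{S_t}\le U_t(x_t)\le Y_t+2\gamma\|x_t\|_t .
\]

\emph{Case 2: $O_t=0$ and $\hat A_t=\tilde A_t$.} Here $x_t=\phi(S_t,\tilde A_t)$, so Assumption~\ref{as:cmax} gives
\[
v^*\le U_t(\bar\phi(\tilde A_t))\le Y_t+2\gamma c_{\max}\|x_t\|_t .
\]

\emph{Case 3: $O_t=0$ and $\hat A_t\ne\tilde A_t$.} Here $D_t>0$, and $v^*-Y_t\le\kappa D_t$ by the definition of $\kappa$.

In the clipped variant $U_t$ is $W$-Lipschitz, and Cases 2 and 3 are replaced by
\[
v^*\le U_t(\bar\phi(\tilde A_t))\le U_t(\bar\phi(\hat A_t))+WD_t\le Y_t+2\gamma c_{\max}\|x_t\|_t+WD_t .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:learning}}\label{app:sum}

Put
\[
w_t=\min\{\tfrac12,\|x_t\|_t\},\qquad Z_t=\min\{2r,\ O_t\pi_{\max}+(1-O_t)\kappa D_t\}.
\]
On $\mathcal E$ we have
\begin{equation}\label{eq:truncated}
v^*-Y_t\le2\bar c\gamma w_t+Z_t .
\end{equation}
If neither truncation is active, this is Lemma~\ref{lem:step}. Otherwise it follows from $v^*-Y_t\le2r\le2<\gamma$.

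\emph{Widths.} For $0\le z\le1/4$ we have $\log(1+z)\ge2z/(2+z)\ge8z/9$. By (F1) and Cauchy--Schwarz,
\begin{equation}\label{eq:widths}
\sum_tw_t^2\le\tfrac98\Lambda,\qquad\text{and so}\qquad 2\bar c\gamma\sum_tw_t\le3\bar c\gamma H .
\end{equation}

\emph{Reveals.} Let $\mathcal F_t$ contain everything before the draw of $O_t$. By the learning constraint, $\mathbb E[Z_t\mid\mathcal F_t]\le o_t\pi_{\max}+\kappa\beta_t$. By the budget constraint and (F3), with probability at least $1-\delta$,
\begin{equation}\label{eq:reveals}
\sum_tZ_t\le B\pi_{\max}+\kappa\sum_t\beta_t+r\sqrt{2T\log(1/\delta)} .
\end{equation}

\emph{Constants.} Since $r\le\min(1,WL)$, Bernoulli's inequality gives $\Lambda\ge\log(1+Tr^2)\ge r^2\log(1+T)$. If $T\ge7$, then $H\ge r\sqrt T$, so the last term of \eqref{eq:reveals} is at most $(\gamma-1)H$. Sum \eqref{eq:truncated} over $t$ and use $3\bar c\gamma H+(\gamma-1)H\le\Gamma_T-H$. By (F2) and a union bound, the claim holds with probability at least $1-2\delta$.

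If $T\le6$, then $\log(1+T)\ge T/4$ and $H\ge rT/\sqrt8$, so $\BLL_T\le2rT\le7H\le\Gamma_T-H$ surely. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The sum of Propositions~\ref{prop:reveal} and~\ref{prop:learning} is \eqref{eq:main}. The constant $\kappa$ entered only through Lemma~\ref{lem:step}, so $W$ may replace it in the clipped variant.

In case (a),
\[
\kappa\sum_t\beta_t+\alpha B\pi_{\max}\le C(\kappa+\alpha\pi_{\max})\sqrt T\le H .
\]
Hence $\Reg_T\le\Gamma_T+2B\pi_{\max}-\alpha B\pi_{\max}$, and $-\alpha B\pi_{\max}\le\min\{0,(1-\alpha)G^{\CLV}\}$ by Proposition~\ref{prop:reveal}. Case (b) is immediate, because $(1-\alpha)G^{\CLV}\ge0$.

If there are two actions, one of them is optimal, so $\kappa\le\|\theta_*\|_2\le W$ by Cauchy--Schwarz. In general $\kappa\le2r/\Delta\le2/\Delta$. \qed

\subsection{Other Readings of the Statement}\label{app:readings}

\emph{Expected regret.} Let $\delta\le1/(2\sqrt T)$. The case $T\le6$ was deterministic, so let $T\ge7$. Off $\mathcal E$, bound $\BLL_T$ by $2rT$. Then \eqref{eq:truncated} and \eqref{eq:widths} give $\mathbb E[\BLL_T]\le3\bar c\gamma H+\mathbb E\sum_tZ_t+2rT\delta$. Here $\mathbb E\sum_tZ_t\le B\pi_{\max}+\kappa\,\mathbb E\sum_t\beta_t$ and $2rT\delta\le r\sqrt T\le(\gamma-1)H$. Thus \eqref{eq:main} holds with expectations on both sides.

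\emph{One-sided reward bound.} If we drop the condition $r\le1$, we still have $r\le WL$. On $\mathcal E$, inequality \eqref{eq:truncated} can now fail only when $w_t=1/2$. By \eqref{eq:widths} this happens at most $9\Lambda/2$ times, at a total cost of at most $9r\Lambda=o(H)$. The bound $H\ge r\sqrt T$ holds once $\Lambda\ge2r^2$. Hence Theorem~\ref{thm:main}(a) remains true with a larger threshold for $T$.

\section{Least-Squares Facts}\label{app:standard}

These arguments follow \citet{abbasi}.

\begin{proof}[Proof of (F1)]
We have $\det V_{t+1}=(1+\|x_t\|_t^2)\det V_t$, so the sum equals $\log\det(W^2V_{T+1})$. The trace of $W^2V_{T+1}$ is at most $d+TW^2L^2$. The AM--GM inequality for its eigenvalues gives the bound $\Lambda$. This also shows that the range allowed for $\gamma_t$ is nonempty.
\end{proof}

\begin{proof}[Proof of (F2)]
Let $\zeta_t=\sum_{i<t}\eta_ix_i$. For fixed $h\in\mathbb R^d$, the process $\exp(\langle h,\zeta_t\rangle-\frac12\sum_{i<t}\langle h,x_i\rangle^2)$ is a nonnegative supermartingale starting at $1$. So is its average over $h\sim N(0,W^2I)$, which equals
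\[
\det(W^2V_t)^{-1/2}\exp\big(\tfrac12\|\zeta_t\|_t^2\big).
\]
By Ville's inequality, such a process reaches $1/\delta$ with probability at most $\delta$. Outside that event, $\|\zeta_t\|_t\le\gamma_t-1$ for all $t\le T$. Now $V_t(\bar\theta_t-\theta_*)=\zeta_t-W^{-2}\theta_*$, and $\|W^{-2}\theta_*\|_t\le1$ because $V_t\succeq W^{-2}I$. The triangle inequality gives $\theta_*\in\tilde C_t$. Clipping does not remove $\theta_*$.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\paragraph{Instances}
Let $\theta_*=(-1/2,0)$ and $p=T^{-2}$. A context is a pair $s=(\sigma,\xi)$. Under $\mathbf p^*$, $\sigma$ is a uniform sign and $\xi$ is an independent $\mathrm{Bernoulli}(p)$ variable. The four actions have features
\[
\phi(s,a_1)=(1,m\xi/p),\qquad\phi(s,a_2)=(0.9,h),\qquad\phi(s,a_\pm)=(\pm0.01\,\sigma,0),
\]
where $(m,h)=(0,0.4)$ in (I) and $(m,h)=(1,1)$ in (II). The averaged features are $(1,m)$, $(0.9,h)$, $0$ and $0$. Thus $v^*=0$ and $u^*_s=1/200$ for all $s$. We may take $L=1$ in (I) and $L=1+T^2$ in (II).

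Fix any context sequence with $\xi_t=0$ throughout. An i.i.d.\ sample has this property with probability at least $1-1/T$.

\paragraph{The algorithm never reveals}
The set $\tilde C_1$ is a disc centered at $0$, and $a_1$ has the longest averaged feature. So $\hat A_t=a_1$ until the first reveal. If there has been no reveal before $t$, then
\[
V_t=\mathrm{diag}(t,1),\qquad\bar\theta_t=\Big(-\frac{t-1}{2t},\,0\Big).
\]
We show that $g_t\le0$, which forces $o_t=0$ and $\beta_t=D_t$. The set $\tilde C_t$ is symmetric in its second coordinate, so $U_t(\phi(S_t,a_1))\le U_t(\bar\phi(a_1))$. For $a_2$, the feature equals its average. For $a_\pm$, use the point $\bar\theta_t+(0,\gamma_t)\in\tilde C_t$ in (I) and the point $\bar\theta_t+(0,1/2)\in\tilde C_t$ in (II). Since $\gamma_t>2$,
\begin{align*}
\text{(I)}\quad&U_t(\phi(S_t,a_\pm))\le0.01\,(0.5+\gamma_t)<-0.45+0.4\,\gamma_t\le U_t(\bar\phi(a_2)),\\
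\text{(II)}\quad&U_t(\phi(S_t,a_\pm))\le0.01<-0.45+0.5\le U_t(\bar\phi(a_2)).
\end{align*}
Hence $g_t\le0$. By induction, $a_1$ is played at every step, and $\Reg_T\ge T/2$.

\paragraph{The right side of \eqref{eq:original}}
The last display gives $U_t(\bar\phi(a_2))>0$, so $\tilde A_t\in\{a_1,a_2\}$. Therefore $\beta_t\le D:=\|\bar\phi(a_1)-\bar\phi(a_2)\|_2$, where $D=\sqrt{0.17}<0.42$ in (I) and $D=0.1$ in (II). In both instances $\kappa=1/(2D)$, so $\kappa\sum_t\beta_t\le T/2$.

In (I), each averaged feature is either the feature itself or zero, so $c_{\max}=1$ works for every action.

In (II), if $t>16\gamma^2$, every $\theta\in\tilde C_t$ has first coordinate at most $-1/4+\gamma/\sqrt t<0$, and so $\tilde A_t=a_2$. If $t\le16\gamma^2$, then $\|\bar\phi(a_1)\|_t/\|\phi(S_t,a_1)\|_t=\sqrt{1+t}\le5\gamma$. Thus Assumption~\ref{as:cmax} holds with $c_{\max}=5\gamma$.

In both cases $\Gamma_T=\mathcal O(\sqrt T\log^{3/2}T)$, and the last two terms of \eqref{eq:original} are $\mathcal O(1)$. Its right side is therefore at most $0.42\,T+o(T)$. \qed

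\end{document}
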